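# Correlated Sampling Is Constant-Factor Optimal for Releasing Sums at Any Fixed Membership Inference Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

The membership inference (MI) advantage measures how well an adversary can tell whether a record was in a dataset. For compositions of sampled Gaussian mechanisms it is known exactly. We ask how accurate *any* mechanism can be at a given advantage, when the task is to release the sum of at most $n$ records from a bounded subset of an arbitrary normed space.

For every fixed add/remove advantage $\tau\in(0,1)$, we determine the least worst-case expected error up to a factor that depends only on $\tau$. It is a partial prefix discrepancy $\Delta(n)$ of the set of possible records. It is attained without added noise, by releasing a weighted subsample of the data. For $\tau\le 1/2$ and $n\ge1/\tau$, the optimal error is $\Delta(\lfloor\tau n\rfloor)/\tau$ up to a factor $O(\log^4(1/\tau))$. Neither factor depends on $n$, the dimension, the norm or the number of possible records. Our mechanism comes from a minimax argument, and we do not give an efficient algorithm for it.

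## 1 Introduction

A model or statistic computed from sensitive data can reveal who contributed to it. Membership inference attacks test for this leakage [Shokri et al., 2017], and their success is often summarized by the adversary's advantage over guessing [Yeom et al., 2018]. The usual provable defense is differential privacy (DP) [Dwork et al., 2006], implemented by sampling records, summing their contributions and adding Gaussian noise [Abadi et al., 2016].

Mahloujifar, Sablayrolles, Cormode and Jha [2022] showed that converting a DP guarantee into an advantage bound is lossy, and computed the exact advantage of composed sampled Gaussian mechanisms. They proposed studying other mechanisms, and tuning for the best utility at a given advantage. Tuning the Gaussian mechanism cannot tell us what a bound on the advantage really costs, because a different mechanism might be much more accurate. This leads to the following question:

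> *What is the least error of any mechanism whose membership inference advantage is at most $\tau$, and what kind of mechanism attains it?*

We study this question for sums of vectors in an arbitrary norm. The setting covers means and counting queries. It also covers an entire empirical risk function: represent each record by its losses under all models, and use the supremum norm. A release that is accurate in this norm can be queried adaptively any number of times at no further privacy cost.

Two ways of subsampling illustrate the difficulty. Keeping each record independently with probability $\tau$ has advantage at most $\tau$, but its error is of order $\sqrt{n/\tau}$ even for a single count. A subsample chosen by discrepancy minimization can be far more accurate. However, that choice depends on the records that were *not* chosen, and an adversary who knows the rest of the data can rerun the selection. We show that both goals can be met at once.

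**Our contributions:**

- **The optimal error at every dataset size.** For any bounded set of records in any normed space, and any fixed $\tau\in(0,1)$, the optimal worst-case expected error is $\Theta_\tau(\Delta(n))$, where $\Delta$ is the discrepancy of Definition 1. For $\tau\le1/2$ and $n\ge 1/\tau$ we also determine the dependence on $\tau$, up to $O(\log^4(1/\tau))$ (Theorem 2).
- **Sampling alone attains it.** One mechanism achieves these bounds for all $n$ simultaneously. It releases a weighted subsample that contains each record with probability at most $\tau$. No mechanism with the same advantage, with or without noise, improves on its worst-case error by more than the factors above.
- **A transfer theorem.** Suppose that on every history of insertions and deletions, independent random labels satisfy a given constraint at all times with probability that decays at a small exponential rate. Then the constraint can always be satisfied by a random labeling that depends only on the current dataset and changes little in total variation when a record is added (Theorem 6). The constraint is arbitrary, so this tool is not limited to sums.

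For example, with $d\ge2$ and $\tau$ fixed, the number of points in every halfspace of $\mathbb R^d$ can be released with error $\Theta(n^{1/2-1/(2d)})$, and this is optimal. Independent sampling gives order $\sqrt n$. DP with constant $\epsilon$ and $\delta=o(1/n^2)$ cannot achieve error $o(n)$ for this task [Bun et al., 2015].

Our results concern the advantage only. A record that appears in the subsample is identified with certainty, so our mechanism does not protect against high-precision attacks on a few records.

## 2 Background

Throughout, $\log$ is base 2, entropies and divergences are in nats, and $C$ denotes a universal constant.

### 2.1 Total variation, KL divergence and entropy

**Distances.** We write $\mathbf{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Equivalently, $1-\mathbf{TV}(P,Q)$ is the largest mass of a measure lying below both $P$ and $Q$. For discrete distributions, let $\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. This function is jointly concave, and $\mathbf{TV}\le\sqrt{1-\mathrm{BC}^2}$. Pinsker's inequality states that $\mathbf{TV}\le\sqrt{\mathrm{KL}/2}$. For any distribution $\theta$, Jensen's inequality gives

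$$\mathrm{BC}(P,Q)\ \ge\ \mathbb E_{y\sim\theta}\frac{\sqrt{P(y)Q(y)}}{\theta(y)}\ \ge\ \exp\Big(-\tfrac12\mathrm{KL}(\theta\|P)-\tfrac12\mathrm{KL}(\theta\|Q)\Big).\tag{1}$$

**Entropy.** Shannon entropy $H$ is subadditive. Two independent copies of a discrete variable $W$ coincide with probability at least $e^{-H(W)}$, again by Jensen's inequality. If $\sigma_1,\dots,\sigma_N$ are independent, then $H(W)\ge\sum_iI(W;\sigma_i)$.

### 2.2 Discrepancy

Let $X$ be a nonempty set of possible records. Each record carries a vector in a real normed space, which we denote by the same letter. We assume $\sup_{x\in X}\|x\|<\infty$. For a sequence $x_1,\dots,x_N\in X$, with repetitions allowed, define the prefix seminorm

$$\|v\|_*=\max_{t\le N}\Big\|\sum_{i\le t}v_ix_i\Big\|,\qquad v\in\mathbb R^N.$$

**Definition 1.** A *partial coloring* is a vector $\xi\in\{-1,0,1\}^N$ with at least $N/8$ nonzero entries. For an integer $m\ge1$, let $\Delta(m)$ be the supremum, over sequences of length at most $m$, of the least value of $\|\xi\|_*$ among partial colorings.

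This combines the classical notions of partial coloring [Beck, 1981; Spencer, 1985] and prefix discrepancy. The function $\Delta$ is nondecreasing, and $\Delta(1)=\sup_x\|x\|$. Cutting a sequence into consecutive pieces of length at most $m$ gives

$$\Delta(k)\le(1+k/m)\,\Delta(m)\qquad\text{for all }k,m\ge1.\tag{2}$$

### 2.3 Differential privacy and the release of sums

**Large datasets.** Muthukrishnan and Nikolov [2012] and Nikolov, Talwar and Zhang [2013] connected private error to hereditary discrepancy. For sufficiently large datasets, correlated Gaussian noise is near-optimal in $\ell_p$ norms with $p\ge2$ [Edmonds et al., 2020; Nikolov and Tang, 2024]. Naor [2021] studies the related problem of partitioning a normed space at random so that nearby points are rarely separated.

**Small datasets.** When the dimension is large compared with $n$, data-independent noise can be far from optimal. Nikolov, Talwar and Zhang [2013] treat this regime for mean squared error, up to factors polylogarithmic in the dimension and in $|X|$. For small $\delta$, some dependence on $|X|$ is unavoidable [Bun et al., 2015].

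**Noise and discrepancy.** Smirnov and Vershynin [2026] and Guo, Fang and Lu [2026] obtain colorings from a distribution that is close to its own translates. Our lower bound goes in the same direction. Our main result goes in the opposite direction, from colorings of short sequences to a private mechanism on the whole universe.

### 2.4 Membership inference attacks

We use the strong adversary of Humphries et al. [2020] and Mahloujifar et al. [2022], who knows every record except for the presence of the target. Advantage at most $\tau$ against this adversary is the same as $(0,\tau)$-DP, also called total variation privacy. Barber and Duchi [2014] give minimax rates under this notion for specific estimation problems. Ghazi and Issa [2023] analyze its composition and subsampling together with DP.

## 3 Membership inference and discrepancy

### 3.1 Security game

A dataset $D$ is a finite multiset of records. We write $s(D)=\sum_{x\in D}x$, and $D+x$ for $D$ with one more copy of $x$. The game for a mechanism $M$ and a size bound $n$ is as follows.

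1. The adversary chooses a dataset $D$ with $|D|<n$ and a record $x$.
2. The challenger tosses a fair coin and accordingly returns $M(D)$ or $M(D+x)$.
3. The adversary wins by guessing the coin.

The largest possible value of $2\Pr[\text{win}]-1$ is

$$\mathbf{Adv}(M)=\sup_{D,x}\mathbf{TV}\big(M(D),M(D+x)\big).$$

The optimal error at advantage $\tau$ is

$$\mathrm{err}(n,\tau)=\inf_{M:\ \mathbf{Adv}(M)\le\tau}\ \sup_{|D|\le n}\ \mathbb E\,\|M(D)-s(D)\|.$$

A *sampling mechanism* releases some records of $D$ together with positive weights, and its estimate of $s(D)$ is their weighted sum. The adversary sees the released records and their weights.

**Theorem 2 (Optimal error at a given advantage).** *Let $X$ be a bounded set of records in any normed space.*

*(a) If $0<\tau\le1/2$ and $n\ge1/\tau$, then*

$$\frac{\Delta(\lfloor\tau n\rfloor)}{128\,\tau}\ \le\ \mathrm{err}(n,\tau)\ \le\ C\log^4(1/\tau)\,\frac{\Delta(\lfloor\tau n\rfloor)}{\tau}.$$

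*(b) For every $\tau\in(0,1)$ and $n\ge1$, with $C_\tau$ depending only on $\tau$,*

$$\frac{(1-\tau)^2}{32}\,\Delta(n)\ \le\ \mathrm{err}(n,\tau)\ \le\ C_\tau\,\Delta(n).$$

*Both upper bounds are attained by a sampling mechanism that does not depend on $n$ and releases each record with probability at most $\tau$.*

**Remark 3.** An $(\epsilon,\delta)$-DP mechanism has advantage at most $1-(1-\delta)e^{-\epsilon}$ [Erlingsson et al., 2019], and advantage $\delta$ implies $(\epsilon,\delta)$-DP. So for fixed $\epsilon\ge0$ and fixed $\delta\in(0,1)$, the optimal $(\epsilon,\delta)$-DP error is also $\Theta_{\epsilon,\delta}(\Delta(n))$ at every dataset size.

### 3.2 Bounding the error from below

We first replace the mechanism by data-independent noise, as in Bhaskara et al. [2012] and Edmonds et al. [2020]. We then run a walk that preserves the noise distribution, an idea used by Smirnov and Vershynin [2026].

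*Proof of the lower bounds in Theorem 2.* Let $M$ have advantage at most $\tau$ and error at most $r$, where $r>0$. Fix an integer $k\ge1$ with $k\tau<1$, and put $\gamma=(1-k\tau)/4$. We claim that every sequence $x_1,\dots,x_N$ with $kN\le n$ has a vector $\xi\in\{-1,0,1\}^N$ with

$$|\{i:\xi_i\ne0\}|\ge\gamma N\qquad\text{and}\qquad\|\xi\|_*\le\frac{4r}{\gamma k}.\tag{3}$$

For $h\in\{0,1\}^N$, let $D_h$ contain $k$ copies of $x_i$ for each $i$ with $h_i=1$. Put $Z_h=M(D_h)-s(D_h)$, and let $Z$ be $Z_h$ for uniformly random $h$. Then $\mathbb E\|Z\|\le r$.

Fix $i$ and write $v=kx_i$. If $h_i=0$, then $Z_{h+e_i}+v=M(D_{h+e_i})-s(D_h)$, which is within total variation $k\tau$ of $Z_h$. Half of all $h$ have $h_i=0$. Hence some measure of mass at least $2\gamma$ lies below the laws of both $Z$ and $Z+v$.

Let $P$ be the law of $Z$ conditioned on $\|Z\|\le2r/\gamma$. By Markov's inequality the excluded event has probability at most $\gamma/2$. Removing the two excluded regions leaves a measure $\alpha$ of mass at least $\gamma$ such that $\alpha\le P$ and $\alpha'\le P$, where $\alpha'$ is $\alpha$ translated by $-v$.

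Define step $i$ of a walk as follows. From $z$, move by $-v$ with probability $\frac12\frac{d\alpha}{dP}(z)$, move by $+v$ with probability $\frac12\frac{d\alpha'}{dP}(z)$, and otherwise stay. This step exchanges the measures $\alpha/2$ and $\alpha'/2$, so it preserves $P$. It moves with probability at least $\gamma$.

Start from $P$, perform steps $1,\dots,N$, and let $\xi_i$ be the sign of move $i$, or $0$ if the walk stays. Almost surely every position has norm at most $2r/\gamma$, so $k\|\xi\|_*\le4r/\gamma$. The expected number of moves is at least $\gamma N$. Some outcome therefore satisfies (3).

For (a), take $k=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$. Then $\gamma\ge1/8$, and (3) gives $\Delta(\lfloor\tau n\rfloor)\le128\tau r$.

For (b), take $k=1$ and apply (3) repeatedly to the entries that are still zero, $\lceil1/(4\gamma)\rceil\le1/(2\gamma)$ times in all. The fraction left at zero is at most $e^{-1/4}<7/8$. Hence $\Delta(n)\le2r/\gamma^2=32r/(1-\tau)^2$. ∎

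## 4 Membership Inference Bounds for Correlated Sampling

Our mechanism repeatedly labels records with $-1$, $0$ or $+1$. It discards those labeled $-1$ and doubles the weight of those labeled $+1$. This is a version of the classical halving construction of small approximations [Matoušek, 1999]. The new requirement is that adding a record should hardly change the distribution of the other labels.

Theorem 6 reduces this requirement to a probability estimate on a fixed history of datasets. The estimate will come from the next lemma, which says that little information is needed to specify all prefix sums of random signs approximately. For $g=2^L$ with an integer $L\ge1$, put

$$R_g(N)=\inf_{m\ge1}\Big(g+\frac{LN}{m}\Big)\Delta(m).$$

This is nondecreasing in $N$. Since $2L\le g$, we have $R_g(2N+2)\le2R_g(N)$.

**Lemma 4.** *For every sequence $x_1,\dots,x_N\in X$ and every $g=2^L$, there is a function $W$ on $\{-1,1\}^N$ such that*

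1. *$H(W(\sigma))\le200NL^2/g^2$ for uniformly random $\sigma$, and*
2. *$W(\sigma)=W(\sigma')$ implies $\|\sigma-\sigma'\|_*\le384\,L\,R_g(N)$.*

We prove this lemma in Appendix A.

### 4.1 From fixed histories to private labelings

**Notation.** We name the copies of $x$ in a dataset $(x,1),(x,2),\dots$. Datasets then become finite subsets of $\mathcal U=X\times\mathbb N$, and adding a record adds one element. It suffices to define our mechanisms on all finite subsets of $\mathcal U$.

Let $\nu$ be a distribution with full support on a finite set $\Lambda$ of labels. For each finite $D\subset\mathcal U$, fix a set $V(D)\subseteq\Lambda^D$ of *valid* labelings. If $Q$ is a distribution on $\Lambda^D$ and $x\notin D$, then $Q\otimes\nu$ denotes the distribution on $\Lambda^{D+x}$ that gives $x$ an independent label from $\nu$.

**Definition 5.** A *history* is a sequence of datasets $D_0,\dots,D_T$, each obtained from the previous one by adding or removing one record. A *stay* is a record together with a maximal interval of times at which it is present. An assignment of labels to the stays *survives* if the labeling it induces on $D_t$ is valid for every $t$.

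**Theorem 6 (Transfer).** *Let $\lambda\ge 0$. Suppose that for every history $\emptyset=D_0,D_1,\dots,D_T$, independent labels from $\nu$ on the stays survive with probability at least $e^{-\lambda T}$. Then there are distributions $Q_D$ supported on $V(D)$ such that, for all $D$ and all $x\notin D$,*

$$\mathrm{BC}(Q_D\otimes\nu,\ Q_{D+x})\ge e^{-\lambda},\qquad\text{and hence}\qquad\mathbf{TV}(Q_D\otimes\nu,\ Q_{D+x})\le\sqrt{2\lambda}.$$

The proof lets the adversary choose a distribution on neighboring pairs, and treats that distribution as a reversible random walk on datasets. Similar minimax reductions appear in the study of Property A of graphs [Elek, 2021]. The entropy estimate is a discrete form of the relation between relative entropy and Dirichlet forms due to Donsker and Varadhan [1975].

*Proof.* The hypothesis implies that every $V(D)$ is nonempty. The families $Q=(Q_D)$ form a product of finite-dimensional simplices, which is compact, and each required inequality defines a closed subset. It therefore suffices to satisfy the inequalities for the subsets of one finite set $U\subset\mathcal U$.

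For a pair $e=(D,D+x)$ of such subsets, write $B_e(Q)=\mathrm{BC}(Q_D\otimes\nu,Q_{D+x})$. This is continuous and concave in $Q$. The minimax theorem gives

$$\max_Q\min_eB_e(Q)=\min_w\max_Q\sum_ew_eB_e(Q),$$

where $w$ ranges over probability distributions on pairs. Fix $w$. We must show that the inner maximum on the right is at least $e^{-\lambda}$.

Let $D_0,\dots,D_T$ be the stationary reversible Markov chain in which $(D_t,D_{t+1})$ equals each orientation of $e$ with probability $w_e/2$. Call its stationary law $\pi$. Let $Y_t$ consist of $D_t$ and its labels. We consider two laws for $(Y_0,\dots,Y_T)$, both of which draw the history from this chain.

- Under $\mathbb P$, the stays receive independent labels from $\nu$. Then $(Y_t)$ is a Markov chain. Its kernel $K$ moves the dataset, keeps the labels of the remaining records, and draws a fresh label for an added record.
- Under $\mathbb Q$, given the history, these labels are conditioned to survive.

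Any history can be extended backwards to $\emptyset$ in at most $|U|$ steps. So the hypothesis gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E\big[-\ln\mathbb P(\text{survive}\mid D_0,\dots,D_T)\big]\le\lambda(T+|U|).$$

Let $\theta$ be the law under $\mathbb Q$ of $(Y_t,Y_{t+1})$, for an independent uniform $t\in\{0,\dots,T-1\}$. Let $q$ be its first marginal, and put $A(y,y')=q(y)K(y,y')$. Convexity of KL, followed by the chain rule, gives

$$\mathrm{KL}(\theta\|A)\le\frac1T\sum_{t<T}\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(Y_{t+1}\in\cdot\mid Y_0,\dots,Y_t)\,\big\|\,K(Y_t,\cdot)\big)\le\lambda\Big(1+\frac{|U|}T\Big).$$

Reversing time preserves the law of the history, the stays and the survival event. Thus $\mathbb Q$ is invariant under time reversal, and $\theta$ is symmetric. Writing $A^\top(y,y')=A(y',y)$, we get $\mathrm{KL}(\theta\|A^\top)=\mathrm{KL}(\theta\|A)$. By (1),

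$$\mathrm{BC}(A,A^\top)\ge e^{-\lambda(1+|U|/T)}.$$

The conditioning did not change the law of the history. We can therefore write $q(D,\xi)=\pi(D)Q_D(\xi)$ with $Q_D$ supported on $V(D)$, choosing any such $Q_D$ when $\pi(D)=0$. For $e=(D,D+x)$ and $\xi\in\Lambda^{D+x}$, let $y=(D,\xi|_D)$ and $y'=(D+x,\xi)$. Then

$$A(y,y')=\frac{w_e}2\,Q_D(\xi|_D)\,\nu(\xi_x),\qquad A(y',y)=\frac{w_e}2\,Q_{D+x}(\xi).$$

All other entries of $A$ vanish. Summing over both orientations gives $\mathrm{BC}(A,A^\top)=\sum_ew_eB_e(Q)$. Letting $T\to\infty$ completes the proof. ∎

**Remark 7.** Theorem 6 uses no linear structure. Declare any family of subsamples of each dataset acceptable. Suppose that on every history of $T$ steps from $\emptyset$ one can select, with hindsight, at most $\rho T$ stays so that the selected records present are always acceptable, where $0<\rho\le1/2$. Bernoulli$(\rho)$ labels then survive with probability at least $\rho^{\rho T}(1-\rho)^T$. So some mechanism always releases an acceptable subsample and has advantage at most $\rho+\sqrt{2\rho(2+\ln(1/\rho))}$.

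### 4.2 Warm up: One round of sampling

From now on $\Lambda=\{-1,0,1\}$, and $\nu$ gives these labels probabilities $1/4$, $1/2$ and $1/4$.

**Theorem 8 (Private coloring).** *For every $g=2^L$ there are distributions $Q^g_D$ on $\{-1,0,1\}^D$, one for each finite $D\subset\mathcal U$, such that*

1. *$\big\|\sum_{x\in D}\xi_xx\big\|\le1152\,L\,R_g(|D|)$ for every $\xi$ in the support of $Q^g_D$, and*
2. *$\mathbf{TV}(Q^g_D\otimes\nu,\ Q^g_{D+x})\le40L/g$ for every $x\notin D$.*

*Proof.* Call a labeling valid if it satisfies the first inequality. We verify the hypothesis of Theorem 6 with $\lambda=800L^2/g^2$.

Fix a history of $T$ steps from $\emptyset$. Cut it into consecutive blocks, where a block that starts at time $t$ has $1+\lfloor|D_t|/2\rfloor$ steps. The last block may be shorter. For each block form three lists:

- the stays present at its start, in any order;
- the stays added during the block, in order of addition;
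- the stays removed during the block, in order of removal.

At any time $u$ in the block, the labeled sum over $D_u$ is the sum over the first list, plus a prefix sum of the second, minus a prefix sum of the third. Since $|D_u|\ge|D_t|/2-1$, each list has length at most $2|D_u|+2$.

Over all blocks, the second and third lists have total length $T$. The first lists of complete blocks have total length at most $2T$, and that of the last block has length at most $T$. So all lists together have length at most $4T$.

Give the stays independent uniform signs $\sigma$. No stay occurs twice in one list, so Lemma 4 applies to every list. Let $\mathbf W(\sigma)$ be the tuple of the resulting values. By subadditivity, $H(\mathbf W)\le\lambda T$.

Let $\sigma'$ be an independent copy of $\sigma$, and put $\xi=(\sigma-\sigma')/2$. The entries of $\xi$ are independent with law $\nu$. With probability at least $e^{-\lambda T}$ we have $\mathbf W(\sigma)=\mathbf W(\sigma')$. In that case the labeled sum at every time $u$ has norm at most

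$$3\cdot\tfrac12\cdot384\,L\,R_g(2|D_u|+2)\le1152\,L\,R_g(|D_u|),$$

so $\xi$ survives. ∎

### 4.3 With many rounds

**Theorem 9 (Correlated sampling).** *For every $\tau\in(0,1/2]$ there is a sampling mechanism, defined on datasets of all sizes, with advantage at most $\tau$. It releases each record with probability at most $\tau$. For every dataset $D$ and every integer $m\ge1$, its expected error is at most*

$$C\log^4(1/\tau)\Big(\frac1\tau+\frac{|D|}m\Big)\Delta(m).$$

Taking $m=\lfloor\tau n\rfloor$ gives the upper bound in Theorem 2(a). Taking $m=n$, and replacing $\tau$ by $\min(\tau,1/2)$, gives the one in Theorem 2(b).

*Proof.* Let $J=\lceil\log(8/\tau)\rceil$, and let $G$ be the power of two with $2^{12}J^2\le G<2^{13}J^2$.

**The mechanism.** All records start at level $0$. A record at level $\ell$ has weight $2^\ell$. For $\ell=0,\dots,J-1$, perform rounds $i=0,\dots,2(J-\ell)-1$. In round $(\ell,i)$, let $A$ be the set of records currently at level $\ell$, which we call *active*. Draw $\xi\sim Q^g_A$ with

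$$g=g_{\ell,i}=G\cdot2^{J-\ell-\lfloor i/2\rfloor}.$$

Discard the records labeled $-1$, move those labeled $+1$ to level $\ell+1$, and leave the others at level $\ell$. At the end, release every record that was not discarded, with its weight.

We have $\log g_{\ell,i}\le16J$. So the total variation bound of Theorem 8 in round $(\ell,i)$ is at most

$$\eta_{\ell,i}=\frac1{6J}\,2^{-(J-\ell-\lfloor i/2\rfloor)},\qquad\text{and}\qquad\sum_{\ell,i}\eta_{\ell,i}\le\frac13.$$

**A single record.** Suppose first that a record receives independent labels from $\nu$. At each level it moves up with probability at most $1/2$. It is therefore active in round $(\ell,i)$ with probability at most $2^{-\ell-i}$. It is released with probability at most

$$2^{-J}+\sum_{\ell<J}2^{-\ell}\,4^{-(J-\ell)}\le2^{1-J}.$$

In the actual mechanism, conditionally on the past, the label of an active record is within total variation $\eta_{\ell,i}$ of $\nu$. Each value thus has probability at most $1+4\eta_{\ell,i}$ times its probability under $\nu$. Since $\prod_{\ell,i}(1+4\eta_{\ell,i})\le e^{4/3}<4$, both bounds hold for the actual mechanism with an extra factor of $4$. In particular, each record is released with probability at most $8\cdot2^{-J}\le\tau$.

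**The advantage.** Define an *ideal run* on $D+x$ by running the mechanism on $D$ and moving $x$ through the same rounds with independent labels from $\nu$. Its output equals the output on $D$ unless $x$ is released, which has probability at most $2^{1-J}$.

Couple the ideal run with the actual run on $D+x$, round by round, for as long as their labels agree. If $x$ is not active, the two runs draw from the same distribution. If $x$ is active and $A$ is the set of other active records, they draw from $Q^g_A\otimes\nu$ and $Q^g_{A+x}$. Under maximal couplings, the probability that they ever disagree is at most

$$\sum_{\ell,i}2^{-\ell-i}\eta_{\ell,i}=\frac{2^{-J}}{6J}\sum_{\ell,i}2^{-\lceil i/2\rceil}\le2^{-J-1}.$$

The advantage is therefore at most $2^{1-J}+2^{-J-1}\le\tau$.

**The error.** The weighted sum starts at $s(D)$. By Theorem 8, round $(\ell,i)$ changes it by a vector of norm at most

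$$C\,2^\ell J\Big(g_{\ell,i}+\frac{J|A_{\ell,i}|}m\Big)\Delta(m),$$

where $A_{\ell,i}$ is the active set. We have $\sum_{\ell,i}2^\ell g_{\ell,i}\le4JG2^J$. Also $\mathbb E|A_{\ell,i}|\le4\cdot2^{-\ell-i}|D|$, so $\sum_{\ell,i}2^\ell\,\mathbb E|A_{\ell,i}|\le8J|D|$. By the triangle inequality, the expected error is at most $C(J^42^J+J^3|D|/m)\Delta(m)$. This proves the claim, since $2^J<16/\tau$. ∎

**Remark 10.** For finite $X$ and bounded dataset size, the distributions $Q_D^g$ solve a finite convex program of exponential size. For uncountable $X$, the compactness argument gives a finitely supported output distribution for each dataset, which is all that the security game needs. We do not claim that this distribution depends measurably on the dataset.

### 4.4 Evaluating the bound

Let $\mathrm{disc}(m)$ be the ordinary discrepancy: the supremum, over sequences of at most $m$ records, of $\min_{\sigma_i=\pm1}\|\sum_i\sigma_ix_i\|$. When it grows like a power of $m$, it has the same order as $\Delta(m)$.

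**Lemma 11.** *Let $0<\beta<1$, and suppose $\mathrm{disc}(k)\le Ak^\beta$ for all $k\le m$. Then $\Delta(m)=O_\beta(Am^\beta)$. If also $\mathrm{disc}(m)\ge aAm^\beta$ with $a>0$, then $\Delta(m)=\Omega_{a,\beta}(Am^\beta)$.*

We prove this lemma in Appendix B. In the following two examples, $\tau\le1/2$ and $m=\lfloor\tau n\rfloor\ge1$.

**Halfspaces.** Fix $d\ge2$. Represent a point of $\mathbb R^d$ by its membership in every halfspace, with the supremum norm. Then $\mathrm{disc}(m)=\Theta_d(m^{1/2-1/(2d)})$ [Alexander, 1990; Matoušek, 1995]. Up to constants depending on $d$ and the factor $\log^4(1/\tau)$, the optimal error is

$$(\tau n)^{1/2-1/(2d)}/\tau.$$

**Counting queries.** Let $X=\{0,1\}^d$ with the $\ell_\infty$ norm, and let $\log d\le m\le d$. Then $\mathrm{disc}(k)=O(\sqrt{k\log(2d/k)})$ for $k\le m$, and this is tight at $k=m$ [Spencer, 1985; Matoušek, 1999]. Lemma 11 applies with $\beta=1/4$. Up to constants and the factor $\log^4(1/\tau)$, the optimal error is

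$$\sqrt{\frac n\tau\,\log\frac{2d}{\tau n}}.$$

## 5 Conclusion

We determined the least error for releasing sums of bounded records at any fixed membership inference advantage, up to a constant factor, in every norm and at every dataset size. A weighted subsample with correlated selections attains it. Since $\Delta(n)$ involves only $n$ records at a time, a huge universe is harder than its hardest $n$-element subset by at most a constant factor. Differential privacy with small $\delta$ has no such property.

We leave two questions open. One is whether the factor $\log^4(1/\tau)$ can be removed. The other is which classes of records admit an efficient version of the mechanism.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- R. F. Barber and J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.
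- J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.
- A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
- M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
- M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
- G. Elek. Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.*, 2021.
- Ú. Erlingsson, I. Mironov, A. Raghunathan and S. Song. That which we call private. arXiv:1908.03566, 2019.
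- E. Ghazi and I. Issa. Total variation meets differential privacy. arXiv:2311.01553, 2023.
- S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
- T. Humphries et al. Differentially private learning does not bound membership inference. arXiv:2010.12112, 2020.
- J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 1993.
- W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.*, 1999.
- S. Mahloujifar, A. Sablayrolles, G. Cormode and S. Jha. Optimal membership inference bounds for adaptive composition of sampled Gaussian mechanisms. arXiv:2204.06106, 2022.
- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. STOC, 2012.
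- A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.
- A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.
- A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.
- R. Shokri, M. Stronati, C. Song and V. Shmatikov. Membership inference attacks against machine learning models. IEEE S&P, 2017.
- Smirnov and Vershynin. Preprint, 2026, as described in Section 1.2 of Guo, Fang and Lu [2026].
- J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.
- S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. CSF, 2018.

## Appendix A: Proof of Lemma 4

Fix $x_1,\dots,x_N$ and $g=2^L$. We first show that vectors of small $\ell_1$ norm have short approximate descriptions.

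**Lemma 12.** *There is a map $v\mapsto\hat v$ on $[-1,1]^N$ with $\|v-\hat v\|_*\le48R_g(N)$, such that every finitely valued random vector $V\in[-1,1]^N$ satisfies*

$$H(\hat V)\le\frac{6L}g\,\mathbb E\|V\|_1+\frac{8N}{g^2}.$$

*Proof.* First let $v\in[0,1]^N$. Choose an integer $p$ with $2^p\ge N$ and round each entry down to a multiple of $2^{-p}$. This changes $v$ by at most $\Delta(1)$ in $\|\cdot\|_*$. Represent each nonzero binary digit of $v_i$ by a token with index $i$ and level $\ell\in\{-p,\dots,0\}$. A token at level $\ell$ has weight $2^\ell$.

Process the levels $\ell=-p,\dots,L-1$ in order, with $11(L-\ell)$ rounds at level $\ell$. In each round, sort the tokens at that level by index and take an optimal partial coloring of their vectors. Negate it if necessary, so that it has no more $+1$ entries than $-1$ entries. Delete the tokens colored $-1$ and move those colored $+1$ up one level. Let $\hat v_i$ be the final total weight with index $i$.

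Let $k_\ell$ be the number of tokens at level $\ell$ once all lower levels have been processed. The total weight never increases, so $2^\ell k_\ell\le\|v\|_1\le N$. Also $k_{\ell+1}\le k_\ell/2+N$, so $k_\ell\le2N$. Using the second bound for $\ell<0$ and the first for $\ell\ge0$ gives $\sum_{\ell<L}2^\ell k_\ell\le(L+2)N$.

By (2), a round with $k$ tokens at level $\ell$ changes the weight vector by at most $2^\ell(1+k/m)\Delta(m)$, for every $m$. Each round leaves at most $7/8$ of the tokens at their level. Therefore

$$\|v-\hat v\|_*\le\Delta(m)\Big(1+\sum_{\ell<L}2^\ell\Big(11(L-\ell)+\frac{8k_\ell}m\Big)\Big)\le\Delta(m)\Big(1+22g+\frac{8(L+2)N}m\Big).$$

Taking the infimum over $m$ gives $\|v-\hat v\|_*\le24R_g(N)$. Since $(7/8)^{11}<1/4$, the final number of tokens at level $L-j$, for $j\ge0$, is at most

$$4^{-j}k_{L-j}\le2^{-j}\|v\|_1/g.\tag{4}$$

For $v\in[-1,1]^N$, treat the positive and negative parts separately and subtract the results. This at most doubles the error.

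The vector $\hat V$ is determined by the final token counts for each index, level and sign. For a nonnegative integer random variable $c$ and $0<b\le1/2$, comparison with a geometric distribution gives $H(c)\le\mathbb E[c]\ln(1/b)+2b$. Use $b=2^{-j}g^{-2}$ at level $L-j$. Subadditivity and (4) give

$$H(\hat V)\le\sum_{j\ge0}2^{-j}\Big((j+2L)\frac{\mathbb E\|V\|_1}g+\frac{4N}{g^2}\Big)\le\frac{6L}g\,\mathbb E\|V\|_1+\frac{8N}{g^2}.\qquad∎$$

Applying Lemma 12 directly to $\sigma$ gives entropy of order $NL/g$, whereas we need $NL^2/g^2$. We close the gap by iteration. A short description of $\sigma$ has a small conditional mean, and that mean has a shorter description. The idea parallels the link between metric entropy and Gaussian small-ball probabilities [Kuelbs and Li, 1993; Li and Linde, 1999].

*Proof of Lemma 4.* Put $W_0=\sigma$, and define

$$V_t=\mathbb E[\sigma\mid W_t],\qquad W_{t+1}=\hat V_t.$$

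Each $W_t$ is a function of $\sigma$. Let $h_t=H(W_t)/N$, and let $d_t$ be the largest $\|\cdot\|_*$-diameter of a level set of $W_t$. Write $\rho=48R_g(N)$.

The vector $V_t$ lies in the convex hull of the level set containing $\sigma$. Hence $\|\sigma-W_{t+1}\|_*\le d_t+\rho$, and $d_{t+1}\le2d_t+2\rho$. Since $d_0=0$, we get $d_t\le(2^{t+1}-2)\rho$.

By Pinsker's inequality,

$$Nh_t\ge\sum_iI(W_t;\sigma_i)\ge\tfrac12\,\mathbb E\|V_t\|_2^2.$$

So $\mathbb E\|V_t\|_1\le N\sqrt{2h_t}$, and Lemma 12 gives

$$h_{t+1}\le\frac{9L}g\sqrt{h_t}+\frac8{g^2}.$$

Put $a=10L/g$. If $h_t\le ua^2$ with $u\ge1$, then $h_{t+1}\le(0.9\sqrt u+0.08)a^2\le\sqrt u\,a^2$. Initially $h_0=\ln2\le2^{2L}a^2$. For $t=\lceil\log(2L)\rceil$ we therefore have

$$h_t\le2a^2=200L^2/g^2\qquad\text{and}\qquad d_t\le8L\rho=384\,L\,R_g(N).$$

Take $W=W_t$. ∎

## Appendix B: Proof of Lemma 11

*Proof.* Fix $x_1,\dots,x_N$ with $N\le m$. To *halve* a set of indices, sign it with minimum discrepancy, keep the smaller sign class and double its weight. Halving a set of at most $b\le m$ indices $r$ times leaves at most $b2^{-r}$ indices. It changes the weighted sum by at most

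$$\sum_{i<r}2^iA(b2^{-i})^\beta=O_\beta\big(Ab^\beta2^{(1-\beta)r}\big).$$

Let $p=\lfloor\log N\rfloor$. For $j=0,\dots,p$, consider the aligned dyadic intervals of length $2^{p-j}$ contained in $\{1,\dots,N\}$. Every prefix is a disjoint union of such intervals, with at most one for each $j$.

Put $r_j=r_0+\lfloor\beta j\rfloor$. Choose the integer $r_0=r_0(\beta)\ge1$ so that $\sum_{j\ge0}h_2(2^{-r_j})\le1/4$, where $h_2$ is the binary entropy in bits. Given $S\subseteq\{1,\dots,N\}$, halve its intersection with each interval of scale $j$ exactly $r_j$ times. Let $S_j$ be the union of the results.

We have $|S_j|\le N2^{-r_j}$, so the tuple $(S_0,\dots,S_p)$ takes at most $2^{N/4}$ values. This tuple determines every prefix sum of $S$ up to an error of

$$\sum_jO_\beta\big(A(N2^{-j})^\beta2^{(1-\beta)r_j}\big)=O_\beta\Big(AN^\beta\sum_j2^{-\beta^2j}\Big)=O_\beta(AN^\beta).$$

Some tuple is shared by at least $2^{3N/4}$ sets. A Hamming ball of radius $N/8$ has at most $2^{h_2(1/8)N}<2^{3N/4}$ points. So two of these sets differ in more than $N/8$ indices. The difference of their indicator vectors is a partial coloring with prefix seminorm $O_\beta(AN^\beta)$. This proves the upper bound.

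For the lower bound, apply a partial coloring $r$ times to the entries that are still zero, and then sign the remainder optimally. This shows

$$\mathrm{disc}(m)\le r\,\Delta(m)+(7/8)^{\beta r}Am^\beta.$$

Choose $r=r(a,\beta)$ with $(7/8)^{\beta r}\le a/2$. Then $\Delta(m)\ge aAm^\beta/(2r)$. ∎
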